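\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[A threshold for the curse of dimensionality]{A sharp threshold for the curse of dimensionality in the fractional Dirichlet problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R11, Secondary: 60G52, 65C05, 68T07}
\keywords{Deep Neural Networks, Fractional Laplacian, Walk-on-Spheres, Minkowski content}

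\begin{document}

\begin{abstract}
Valenzuela \cite{Val} approximated the solution of the Dirichlet problem for $(-\Delta)^{\alpha/2}$ by ReLU networks, by an argument that needs $\alpha>1$. We ask whether the order $\alpha$ has any real bearing on the curse of dimensionality. It does, and in the opposite direction.

\medskip

Consider open sets whose distance function is approximated by small networks and whose surface-to-volume ratio, in the sense of Minkowski, is polynomial in the dimension $d$. We prove that networks overcome the curse on this class if and only if $\alpha\le1$. For boundaries of Minkowski codimension $\gamma\in(0,1]$ the threshold is $\alpha=\gamma$. Below it, no convexity, cone or ball condition is needed. Above it, constant data can require $2^{d/4}$ parameters, whatever the depth and the weights. At the threshold, approximating the distance at a logarithmic cost is enough, while approximating it at a power cost is not.
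\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Deep neural networks (DNNs) are said to overcome the \emph{curse of dimensionality} for a family of PDEs if they reach accuracy $\epsilon$ in dimension $d$ with a number of parameters polynomial in $d$ and $1/\epsilon$. For Dirichlet problems one assumes that the data and the distance to the boundary have such approximations, and one converts a \emph{Walk-on-Spheres} (WoS) simulation into a network. Grohs and Herrmann \cite{GH} did this for the Laplacian on convex domains. Beznea et al.\ \cite{Bez} obtained uniform approximation under an exterior ball condition, and Kleinberg and Kruse \cite{KK} added drift and killing on convex domains.

\medskip

The fractional Laplacian was treated by Valenzuela \cite{Val}, using the WoS process of Kyprianou, Osojnik and Shardlow \cite{KOS}. Two hypotheses receive special comment in \cite{Val}. The first is $\alpha\in(1,2)$, which gives the stable process a first moment. The second is that the distance function can be approximated within $\delta$ at a cost polynomial in $\log(1/\delta)$, whereas a power of $1/\delta$ is allowed for the data. Both look like conveniences of the proof. This suggests the following question.

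\begin{quote}
\emph{For a fixed class of domains and data, can the presence of the curse of dimensionality depend on the order $\alpha$? Can it depend on that logarithm?}
\end{quote}

We show that both answers are yes. For the classes of domains defined by the volume of their boundary layers we determine exactly when the curse occurs. The small orders turn out to be the tractable ones, and the logarithm matters for exactly one value of $\alpha$.

\subsection{Setting}
Let $d\ge2$ and $\alpha\in(0,2]$, and let $D\subset\R^d$ be nonempty, open and bounded. We study
\begin{equation}\label{eq:pde}
(-\Delta)^{\alpha/2}u=f\quad\hbox{in }D,\qquad u=g\quad\hbox{in }D^c.
\end{equation}
As in \cite{KOS,Val}, by the solution we mean
\begin{equation}\label{eq:u}
u(x)=\E_x\left[g(X_{\sigma_D})\right]+\E_x\left[\int_0^{\sigma_D}f(X_t)\,dt\right],
\end{equation}
where $X$ is the isotropic $\alpha$-stable process and $\sigma_D=\inf\{t\ge0:X_t\notin D\}$. The case $\alpha=2$ is the classical Laplacian. We write $r_D(x)=\dist(x,D^c)$, and $m_D$ is the uniform probability measure on $D$. The realization of a ReLU DNN $\Phi$ is $\cR(\Phi)$, and its number of parameters is $\cP(\Phi)$.

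\medskip

Fix $\gamma\in(0,1]$, $p\in[0,\alpha)$ and $a,b,B\ge1$, all independent of $d$.

\begin{ass}\label{ass:D}
There are $R,S\in[1,Bd^b]$ such that
\begin{equation}\label{HD0}
D\subset B(0,R),\qquad m_D(\{r_D<t\})\le(St)^\gamma\quad\hbox{for all }t>0.\tag{HD-0}
\end{equation}
For every $\delta\in(0,1)$ there is a DNN $\Phi_{\dist}$ with
\begin{equation}\label{HD1}
\sup_{x\in\R^d}|r_D(x)-\cR(\Phi_{\dist})(x)|\le\delta.\tag{HD-1}
\end{equation}
Its size obeys one of the following bounds, of which the second implies the first:
\begin{align}
\cP(\Phi_{\dist})&\le Bd^b\delta^{-a},\tag{HD-pow}\label{pow}\\
\cP(\Phi_{\dist})&\le Bd^b\log^a(e/\delta).\tag{HD-log}\label{log}
\end{align}
\end{ass}

\begin{ass}\label{ass:fg}
The data satisfy $|f|\le Bd^b$ on $D$ and $|g(y)|\le Bd^b(1+|y|)^p$ on $D^c$. For every $\delta\in(0,1)$ there are DNNs $\Phi_f,\Phi_g$ with at most $Bd^b\delta^{-a}$ parameters such that
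\[
|f-\cR(\Phi_f)|\le\delta\quad\hbox{on }D,\qquad |g(y)-\cR(\Phi_g)(y)|\le\delta(1+|y|)^p\quad\hbox{on }D^c.
\]
\end{ass}

For $\gamma=1$, condition \eqref{HD0} bounds the surface-to-volume ratio at all scales. For $\gamma<1$ it admits fractal boundaries of dimension $d-\gamma$. It asks for no regularity. For example, let $D$ be the cube $(0,1)^d$ with $m$ closed convex sets removed; these may be flat and may touch each other. A convex surface has area at most $2d$ inside the cube, so the coarea formula gives \eqref{HD0} with $\gamma=1$ and $S=2d(m+1)/|D|$.

\begin{thm}\label{Main}
Let $\gamma\in(0,1]$ and $\alpha\in(0,2]$.
\begin{enumerate}
\item Approximation: Let Assumptions \ref{ass:D} and \ref{ass:fg} hold. Suppose that $\alpha<\gamma$ and \eqref{pow} holds, or that $\alpha=\gamma$ and \eqref{log} holds. Then for all $q\in[1,\infty)$ and $\epsilon\in(0,1)$ there is a ReLU DNN $\Psi_\epsilon$ with
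\[
\|u-\cR(\Psi_\epsilon)\|_{L^q(m_D)}\le\epsilon,\qquad\cP(\Psi_\epsilon)\le\widehat B\,d^\eta\epsilon^{-\eta}.
\]
The constants $\widehat B,\eta$ depend only on $\alpha,\gamma,p,q,a,b,B$.
\item Curse above the threshold: Let $\alpha>\gamma$, $f\equiv1$ and $g\equiv0$. There are $a,b,B,d_0\ge1$ and $c>0$, depending only on $\alpha,\gamma$, with the following property. For every $d\ge d_0$ some $D\subset\R^d$ satisfies Assumptions \ref{ass:D} with \eqref{log}, and for every ReLU DNN $\Psi$,
\[
\|u-\cR(\Psi)\|_{L^1(m_D)}\le c\quad\Longrightarrow\quad\cP(\Psi)\ge2^{d/4}.
\]
\item Curse at the threshold: If $\alpha=\gamma$, statement (2) holds with \eqref{pow} in place of \eqref{log} and with accuracy $c/d$ in place of $c$.
\end{enumerate}
\end{thm}

Thus every case is decided:
\begin{center}
\begin{tabular}{c|ccc}
 & $\alpha<\gamma$ & $\alpha=\gamma$ & $\alpha>\gamma$\\ \hline
\eqref{pow} & no curse & curse & curse\\
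\eqref{log} & no curse & no curse & curse
\end{tabular}
\end{center}

\medskip

The lower bounds are unconditional. Each set in (2) and (3) satisfies a uniform exterior ball condition, and is connected when $\gamma=1$. The radius of the balls is exponentially small in $d$ in (3), and doubly exponentially small in (2). The next theorem shows that for $\alpha>\gamma$ an obstruction remains without such extreme scales: the solution carries out an exhaustive search.

\begin{thm}\label{thm:NP}
Let $\alpha>\gamma$, $f\equiv1$ and $g\equiv0$. There is $C=C(\alpha,\gamma)$ with the following property. Let $k\ge C$, let $\cC:\{-1,1\}^k\times\{0,1\}^n\to\{0,1\}$ be a Boolean circuit with $|\cC|$ gates, and put $m=k+n+|\cC|$. Then there is an open set $D\subset\R^{k+4}$ such that:
\begin{enumerate}
\item $D$ satisfies \eqref{HD0} with $R,S\le Ck^C$, has exterior balls of radius $2^{-Cm}$, and satisfies \eqref{HD1} with $\cP(\Phi_{\dist})\le Cm^6\log^3(e/\delta)$.
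\item If $\|u-\cR(\Psi)\|_{L^1(m_D)}\le\epsilon$, then there is a ReLU DNN with at most $Ck^9\cP(\Psi)^3$ parameters whose sign decides whether $\cC(\xi,w)=1$ for some $w$, for all but a fraction $C\epsilon$ of the inputs $\xi\in\{-1,1\}^k$.
\end{enumerate}
\end{thm}

So if the curse could be overcome on these sets for one $\alpha>\gamma$, then ReLU networks of size polynomial in $k$ and $1/\epsilon$ would decide any given problem in NP on all but a fraction $\epsilon$ of the $k$-bit inputs. In particular they would factor almost all $k$-bit integers.

\subsection{Idea of the proof}
Start the WoS from a uniform point of $D$. By symmetry of the killed process, the mean number of steps taken at distance about $t$ from the boundary is at most of order $t^{\gamma-\alpha}$, and the constants that depend on $d$ cancel. For $\alpha<\gamma$ this is summable over dyadic scales. For $\alpha=\gamma$ every scale costs the same, and a reversibility argument shows that the process goes through $\lambda$ scales with probability $O(1/\lambda)$. It then suffices to know $r_D$ to an exponentially small error, which \eqref{log} provides at polynomial cost.

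\medskip

For the lower bounds we place a screen of codimension $\gamma$ inside a slab. The screen carries a fine lattice of very thin wires, which the process almost never meets. Between the wires we insert small plates, wherever a Boolean circuit accepts the label of the position. The wires hide the plates from the distance function, which therefore needs only one evaluation of the circuit. When $\alpha>\gamma$, however, the process returns to the screen so often that it finds even an exponentially sparse family of plates, and its mean exit time reveals whether there are any.

\subsection{Discussion}
We compare these results with earlier work.
\begin{enumerate}
\item The results of \cite{GH,Bez,KK} use an exterior half-space or ball at every boundary point. Theorem \ref{Main}(1) uses only a volume bound. It covers orders excluded in \cite{Val} and all $q<\infty$, and it needs no Lipschitz or H\"older bound on the data or on their networks. Unlike \cite{Bez,KK}, it does not give the uniform norm. We do not optimize $\eta$.
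\item The main theorem of \cite{Val} is stated for bounded domains and $\alpha\in(1,2)$. Its proof uses a geometric tail for the number of WoS steps, with a parameter independent of $D$. In \cite{KOS} this is proved for convex domains (Theorem 4.1); under a cone condition the parameter depends on $D$ (Theorem 5.3). Theorem \ref{Main}(2) shows that for these $\alpha$ some further quantitative hypothesis on the geometry is unavoidable. It says nothing against the convex case.
\item Our assumptions bound numbers of parameters, where those of \cite{Val} bound widths. We also impose \eqref{HD1} on all of $\R^d$, because the network has to recognize that a jump has left $D$.
\item The lower bounds of \cite{GIJK} concern networks of limited depth. Those of \cite{FGZ} are conditional, and concern algorithms whose input is a source term encoded by a network. We know of no earlier lower bound for networks of arbitrary depth that is caused by the domain alone.
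\item Several ideas are borrowed. The WoS with underestimated radii and a fixed number of steps is from \cite{Bez}. Counting steps by a weighted occupation time goes back to Motoo \cite{Mot}; see \cite{JLWZ} for the fractional walk in a ball. The comparison of $\alpha$ with the codimension is classical as a criterion for polarity; see \cite{BBC} for boundaries of domains. Binder and Braverman \cite{BB} used a thin obstacle to slow down the Brownian WoS in fixed dimension. That a fine sieve can act like a wall is familiar from homogenization \cite{CM}.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Unless otherwise indicated, $C$ and $c$ are positive constants that depend only on $\alpha$ and $\gamma$, and may change from line to line. In the proof of Theorem \ref{Main}(1), including Section \ref{Sect:6}, they may also depend on $p,q,a,b,B$. For a bounded open set $U$ we put $\PP_U=\int\PP_x\,m_U(dx)$, with expectation $\E_U$. To \emph{clip} a number to an interval is to replace it by the nearest point of that interval.

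\subsection{A quick review on stable processes}
We normalize $X$ by $\E_0e^{i\xi\cdot X_t}=e^{-t|\xi|^\alpha}$. Any $j$ of its coordinates form an isotropic $\alpha$-stable process in $\R^j$. We use the following standard facts \cite{BG,Bog,Get}.
\begin{enumerate}
\item[(X1)] The density $p_t(z)=t^{-d/\alpha}p_1(t^{-1/\alpha}z)$ is bounded, radial and radially decreasing. Each coordinate satisfies $\PP_0(\sup_{t'\le t}|X^i_{t'}|\ge s)\le Cts^{-\alpha}$.
\item[(X2)] If $\alpha<2$, the L\'evy density is
\[
\nu(z)=\frac{2^\alpha\Gamma((d+\alpha)/2)}{\pi^{d/2}|\Gamma(-\alpha/2)|}|z|^{-d-\alpha}.
\]
The ratio $p_t(z)/(t\nu(z))$ is bounded by a constant depending on $d,\alpha$, and it tends to $1$ as $t\downarrow0$.
\item[(X3)] For $|x|<s$ we have $\E_x\sigma_{B(0,s)}=\kappa_{d,\alpha}(s^2-|x|^2)^{\alpha/2}$, where
\[
\kappa=\kappa_{d,\alpha}=\frac{\Gamma(d/2)}{2^\alpha\Gamma(1+\alpha/2)\Gamma((d+\alpha)/2)}\le\kappa_{1,\alpha}=\frac1{\Gamma(1+\alpha)}\le2.
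\]
\item[(X4)] The killed process is symmetric. In particular, for $U$ open and $\varphi\ge0$,
\[
\int_U\E_x[\varphi(X_t);\,t<\sigma_U]\,dx=\int_U\varphi(y)\,\PP_y(t<\sigma_U)\,dy.
\]
\end{enumerate}
In the next lemma the dimension enters only through $\kappa$, which will cancel later.

\begin{lem}\label{lem:basic}
Let $\alpha<2$, $R\ge1$ and $D\subset B(0,R)$.
\begin{enumerate}
\item $\displaystyle\kappa\int_{|z|>s}\nu(z)\,dz=\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\,s^{-\alpha}$ for $s>0$.
\item $\displaystyle\E_D\int_0^{\sigma_D}\varphi(X_t)\,dt\le\kappa R^\alpha\int\varphi\,dm_D$ for $\varphi\ge0$.
\item For $\beta\in[0,\alpha)$ and $x\in D$, $\E_x(1+|X_{\sigma_D}|)^\beta\le K(\alpha,\beta)(4R)^\beta$, where $K(\alpha,\beta)<\infty$ does not depend on $d$.
\end{enumerate}
\end{lem}

\begin{proof}
In polar coordinates the left side of (1) equals $s^{-\alpha}/(\Gamma(1+\alpha/2)\Gamma(1-\alpha/2))$, and the reflection formula applies. For (2), integrate (X4) in $t$ and use $\E_y\sigma_D\le\kappa R^\alpha$.

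For (3), let $Z=|X_{\sigma_{B(x,2R)}}-x|\ge2R$. Either the exits from $D$ and from $B(x,2R)$ coincide, or $|X_{\sigma_D}-x|<2R$. In both cases $1+|X_{\sigma_D}|\le1+R+Z\le2Z$. By scaling, $\E_xZ^\beta=(2R)^\beta K(\alpha,\beta)$ with $K(\alpha,\beta)=\E_0|X_{\sigma_{B(0,1)}}|^\beta$. This moment is computed in \cite[Section 4]{Val}; it is finite and independent of $d$.
\end{proof}

\subsection{Three general inequalities}
Let $\overline Z$ be the average of $J$ independent copies of a variable $Z$ with $|Z|\le A$. Hoeffding's inequality and its integrated form read
\begin{equation}\label{eq:hoeff}
\PP(|\overline Z-\E Z|\ge t)\le2e^{-Jt^2/(2A^2)},\qquad\big(\E|\overline Z-\E Z|^q\big)^{1/q}\le C_qAJ^{-1/2}.
\end{equation}
The next bound comes from the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}; see \cite{NPSS} for discrete time.

\begin{lem}\label{lem:LZ}
Let $(W_j)_{j=0}^n$ be a stationary reversible Markov chain, let $\varphi$ be bounded, and put $\mathsf e=\E(\varphi(W_1)-\varphi(W_0))^2$. Then $\E\max_{j\le n}(\varphi(W_j)-\varphi(W_0))^2\le13\,n\mathsf e$.
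\end{lem}

\begin{proof}
Let $P$ be the transition operator and $\psi=P\varphi-\varphi$. Put
\[
M_j=\sum_{i<j}\big(\varphi(W_{i+1})-P\varphi(W_i)\big),\qquad M'_j=\sum_{i<j}\big(\varphi(W_i)-P\varphi(W_{i+1})\big).
\]
Then $2(\varphi(W_j)-\varphi(W_0))=M_j-M'_j+\psi(W_0)-\psi(W_j)$. Both $M_j$ and, by reversibility, $M'_n-M'_{n-j}$ are martingales in $j$, and their increments have second moment at most $\mathsf e$. Doob's inequality gives $\|\max_j|M_j|\|_2\le2\sqrt{n\mathsf e}$ and $\|\max_j|M'_j|\|_2\le3\sqrt{n\mathsf e}$. Since $\E\psi(W_j)^2\le\mathsf e$, each of the last two terms contributes at most $\sqrt{n\mathsf e}$ to the maximum over $1\le j\le n$. Finally, $(7/2)^2\le13$.
\end{proof}

The last inequality is a form of Kneser's lemma \cite{Kne}.

\begin{lem}\label{lem:kneser}
Let $U\subset\R^d$ be bounded and open, and let $\mathcal V(t)=|\{0<r_U\le t\}|$. Then $\mathcal V(\lambda t)\ge\lambda^d\mathcal V(t)$ for $\lambda\in(0,1)$.
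\end{lem}

\begin{proof}
For $x\in U$ choose a nearest point $x^*\in U^c$. Adding the inequalities $|x-x^*|^2\le|x-y^*|^2$ and $|y-y^*|^2\le|y-x^*|^2$ gives $(x^*-y^*)\cdot(x-y)\ge0$. Hence $Tx=\lambda x+(1-\lambda)x^*$ satisfies $|Tx-Ty|\ge\lambda|x-y|$. Also $r_U(Tx)=\lambda r_U(x)$. So $\{0<r_U\le t\}$ is the image of a subset of $\{0<r_U\le\lambda t\}$ under a $\lambda^{-1}$-Lipschitz map.
\end{proof}

\section{Deep Neural Networks}

\subsection{Setting}
A ReLU DNN $\Phi$ is a list of affine maps $\R^{k_{i-1}}\to\R^{k_i}$, $i=1,\dots,H+1$, with arbitrary real coefficients. Its realization applies them in turn, taking the positive part of each coordinate after every map but the last. As in \cite{Val}, $\cP(\Phi)=\sum_ik_i(k_{i-1}+1)$. Since polynomial factors do not matter here, we work with a more flexible description.

\begin{defn}
A \emph{program} with $G$ gates is a sequence of $G$ functions, each of which is the positive part of an affine combination of the inputs and of the preceding gates. Its output is an affine combination of the inputs and of all the gates.
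\end{defn}

Affine operations cost no gates, and gate counts add under sums and compositions. A maximum or minimum of two numbers, an absolute value, or a clipping costs at most two gates.

\begin{lem}\label{lem:prog}
The realization of a DNN $\Phi$ is computed by a program with at most $\cP(\Phi)$ gates. A scalar program with $d$ inputs and $G\ge1$ gates is the realization of a DNN with at most $C(d+G)^3$ parameters.
\end{lem}

\begin{proof}
For the first claim, list the hidden neurons layer by layer. For the second, use $G$ hidden layers. The $i$-th one stores the $2d$ numbers $(\pm x_j)_+$ and the first $i$ gates.
\end{proof}

\subsection{Operations}
The first construction below is the usual sawtooth \cite{Tel}. The second is the folding device of Ben-Tal and Nemirovski \cite{BTN}.

\begin{lem}\label{lem:ops}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item If $0<\ell\le A$, then $\dist(s,\ell\Z)$ is computed exactly on $[-A,A]$ with $C\log(2A/\ell)$ gates.
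\item The Euclidean norm on $\R^m$ is computed with relative error $\delta$ with $Cm\log(2m/\delta)$ gates.
\item If $\alpha\le1\le A$, then $s^\alpha t$ is computed within $\delta$ on $[0,A]\times[-A,A]$ with $C(A/\delta)^C$ gates.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $t=\dist(s,2\ell\Z)$, then $\dist(s,\ell\Z)=\min\{t,\ell-t\}$. Iterate this, starting from $\dist(s,2^j\ell\Z)=|s|$, which holds when $2^{j-1}\ell\ge A$.

(2) Replace $z\in\R^2$ by $(|z_1|,|z_2|)$. If a vector has argument in $[0,2\theta]$, rotate it by $-\theta$ and take the absolute value of its second coordinate. The norm is unchanged, and the argument now lies in $[0,\theta]$. After $j$ rounds the first coordinate lies between $(1-2\cdot4^{-j})|z|$ and $|z|$. Applying this $m-1$ times gives the norm on $\R^m$ with relative error at most $2m4^{-j}$.

(3) Interpolate $s^\alpha$ linearly between the points where it is a multiple of $\delta/(2A)$. Then write the product as a difference of two squares, and interpolate these on a uniform grid.
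\end{proof}

\subsection{A Boolean function that needs large networks}
We use Warren's bound \cite{War} in the form given in \cite{GJ}: if $m\ge l$, then $m$ real polynomials of degree at most $e_0$ in $l$ variables realize at most $(8e\,e_0m/l)^l$ sign vectors in $\{-,0,+\}^m$.

\begin{lem}\label{lem:count}
There is $c>0$ such that, for every large $k$, some $\phi:\{-1,1\}^k\to\{0,1\}$ has the following property. If $F$ is computed by a program with at most $c2^{k/3}$ gates, then $\one_{\{F>0\}}\ne\phi$ on more than a quarter of $\{-1,1\}^k$.
\end{lem}

\begin{proof}
By padding, it suffices to consider programs with exactly $G=\lfloor c2^{k/3}\rfloor\ge k$ gates. They have at most $6G^2$ coefficients. Fix an input, a gate or the output, and the set of preceding gates that are active. The corresponding affine combination is then a polynomial of degree at most $G+1$ in the coefficients. There are at most $2^{k+G+1}$ such polynomials, and their signs determine $\one_{\{F>0\}}$ on $\{-1,1\}^k$. So at most $2^{CG^3}$ Boolean functions arise.

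By \eqref{eq:hoeff}, a uniformly random $\phi$ agrees with a given function on at least three quarters of the inputs with probability at most $2\exp(-2^k/8)$. If $c$ is small, a union bound concludes the proof.
\end{proof}

\section{Walk-on-spheres Processes}

In this section $\alpha\le\gamma$ and $D$ satisfies \eqref{HD0}.

\begin{defn}[\cite{KOS,Bez}]\label{def:wos}
Let $r:\R^d\to[0,\infty)$ be a Borel function with $r\le r_D$. The WoS process with radius $r$ is
\[
\rho_0=x,\qquad\rho_{i+1}=\rho_i+r(\rho_i)Y_{i+1},
\]
where the $Y_i$ are independent copies of $X_{\sigma_{B(0,1)}}$ under $\PP_0$.
\end{defn}

The walk stays where it is once it has left $D$. By scaling and the strong Markov property it can be realized as $\rho_i=X_{T_i}$, where
\[
T_0=0,\qquad T_{i+1}=\inf\{t\ge T_i:|X_t-X_{T_i}|\ge r(X_{T_i})\}.
\]
Then $T_i\le\sigma_D$, with strict inequality when $\rho_i\in D$. By (X3), the conditional mean of $T_{i+1}-T_i$ given the past is $\kappa r(\rho_i)^\alpha$.

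\medskip

Fix $\lambda\ge1$ and put
\[
s_0=e^{-2\lambda}/S,\qquad s_1=e^{-\lambda}/S,\qquad\bar r=\max\{r_D,s_0\}.
\]

\begin{prop}\label{prop:wos}
Suppose that $r\ge r_D/2$ on $\{r_D\ge s_0\}$. Then for all $n\ge1$,
\[
\PP_D(\rho_n\in D)\le C(RS)^\alpha\times
\begin{cases}
e^{-(\gamma-\alpha)\lambda}+1/n,&\alpha<\gamma,\\
1/\lambda+\lambda/n,&\alpha=\gamma.
\end{cases}
\]
\end{prop}

\begin{proof}
Let $N'$ be the number of indices $i\ge0$ with $r_D(\rho_i)\ge s_0$. Let $\mathcal H$ be the event that $r_D(X_t)<s_0$ for some $t<\sigma_D$. If $\rho_n\in D$, then $\mathcal H$ occurs or $N'>n$. Therefore
\begin{equation}\label{eq:split}
\PP_D(\rho_n\in D)\le\PP_D(\mathcal H)+\E_D[N']/n.
\end{equation}

\medskip\noindent
{\bf Step 1. Two integrals.}
By \eqref{HD0}, every nonincreasing $F\ge0$ satisfies $\int F(Sr_D)\,dm_D\le\int_0^1F(t)\gamma t^{\gamma-1}dt$. It follows that
\begin{equation}\label{eq:int}
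\begin{aligned}
&\int\bar r^{-\alpha}dm_D\le CS^\alpha,\qquad\int_{\{r_D<s_1\}}\bar r^{-\alpha}dm_D\le CS^\alpha e^{-(\gamma-\alpha)\lambda}&&\hbox{if }\alpha<\gamma,\\
&\int\bar r^{-\alpha}dm_D\le S^\alpha(1+2\alpha\lambda)&&\hbox{if }\alpha=\gamma.
\end{aligned}
\end{equation}

\medskip\noindent
{\bf Step 2. Counting steps.}
Suppose that $r_D(\rho_i)\ge s_0$. For $T_i\le t<T_{i+1}$ we have $\bar r(X_t)\le2r_D(\rho_i)\le4r(\rho_i)$. The conditional mean of $\int_{T_i}^{T_{i+1}}\bar r(X_t)^{-\alpha}dt$ is therefore at least $4^{-\alpha}\kappa$. Summing over $i$ and using Lemma \ref{lem:basic}(2), we get
\begin{equation}\label{eq:N}
\E_D[N']\le\frac{4^\alpha}{\kappa}\,\E_D\int_0^{\sigma_D}\bar r(X_t)^{-\alpha}dt\le(4R)^\alpha\int\bar r^{-\alpha}dm_D.
\end{equation}

\medskip\noindent
{\bf Step 3. A logarithmic cutoff.}
On $D$ define $\varphi=\lambda^{-1}(\log(s_1/\bar r))_+$. It equals $1$ where $r_D\le s_0$ and $0$ where $r_D\ge s_1$. Let
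\[
\mathcal I=\int_D\int_D(\varphi(x)-\varphi(y))^2\,\nu(y-x)\,dy\,m_D(dx).
\]
The function $\bar r$ is $1$-Lipschitz. Hence, if $\bar r(x)\le\bar r(y)$,
\[
0\le\varphi(x)-\varphi(y)\le\lambda^{-1}\one_{\{r_D(x)<s_1\}}\log\Big(1+\frac{|x-y|}{\bar r(x)}\Big).
\]
Lemma \ref{lem:basic}(1) gives $\kappa\int\log^2(1+|z|/s)\,\nu(z)\,dz\le Cs^{-\alpha}$. By the symmetry between $x$ and $y$,
\begin{equation}\label{eq:energy}
\kappa\,\mathcal I\le C\lambda^{-2}\int_{\{r_D<s_1\}}\bar r^{-\alpha}dm_D.
\end{equation}

\medskip\noindent
{\bf Step 4. A bounded time interval.}
Put $\tau=2\kappa R^\alpha$. Let $\mathcal H_j$ be the event that $r_D(X_t)<s_0$ for some $t\in[j\tau,(j+1)\tau)$ with $t<\sigma_D$. For an integer $l\ge1$ define a chain on $D$ as follows. It starts at $W_0=X_0$. From $W_i$ it moves to $W_i+X_{(i+1)\tau/l}-X_{i\tau/l}$ if this point lies in $D$, and otherwise it stays at $W_i$. Under $\PP_D$ this chain is stationary and reversible, because $p_{\tau/l}$ is even. Moreover $W_i=X_{i\tau/l}$ as long as $i\tau/l<\sigma_D$.

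By (X2) and dominated convergence, $l\,\E_D(\varphi(W_1)-\varphi(W_0))^2\to\tau\mathcal I$ as $l\to\infty$. On $\mathcal H_0$, right continuity of the paths gives $\max_{i\le l}\varphi(W_i)=1$ for all large $l$. Also $\PP_D(\varphi(W_0)\ne0)\le e^{-\gamma\lambda}$ by \eqref{HD0}. Fatou's lemma and Lemma \ref{lem:LZ} yield
\[
\PP_D(\mathcal H_0)\le e^{-\gamma\lambda}+13\,\tau\mathcal I.
\]

\medskip\noindent
{\bf Step 5. All times.}
Markov's inequality gives $\PP_y(\sigma_D>\tau)\le1/2$ for all $y$, and so $\PP_y(\sigma_D>j\tau)\le2^{-j}$. By the Markov property and (X4),
\[
\PP_D(\mathcal H_j)=\int\PP_y(\mathcal H_0)\,\PP_y(\sigma_D>j\tau)\,m_D(dy)\le2^{-j}\,\PP_D(\mathcal H_0).
\]
Hence $\PP_D(\mathcal H)\le2e^{-\gamma\lambda}+52R^\alpha\kappa\,\mathcal I$. Insert this and \eqref{eq:N} in \eqref{eq:split}, and use \eqref{eq:energy}, \eqref{eq:int} and $RS\ge1$.
\end{proof}

\begin{rem}
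For the exact walk $r=r_D$, let $N=\min\{n:\rho_n\notin D\}$. If $\alpha<\gamma$, letting $\lambda\to\infty$ in \eqref{eq:N} gives $\E_D[N]\le C(RS)^\alpha$. If $\alpha=\gamma$, the choice $\lambda=\sqrt n$ gives $\PP_D(N>n)\le C(RS)^\alpha n^{-1/2}$. Neither constant depends on $d$.
\end{rem}

\section{Stochastic representation with a fixed number of steps}

Let $\mu(\cdot)=\kappa^{-1}\E_0\int_0^{\sigma_{B(0,1)}}\one_{\{X_t\in\,\cdot\,\}}dt$ be the normalized occupation measure of the unit ball, as in \cite{Val}. Let $V_1,V_2,\dots$ be independent with law $\mu$, and independent of the $Y_i$. For bounded Borel functions $f,g$ defined on all of $\R^d$, and for the walk of Definition \ref{def:wos} started at $x$, put
\begin{equation}\label{eq:est}
Z_n(x)=g(\rho_n)+\kappa\sum_{i=0}^{n-1}r(\rho_i)^\alpha f\big(\rho_i+r(\rho_i)V_{i+1}\big).
\end{equation}

\begin{lem}\label{lem:rep}
Let $u$ be given by \eqref{eq:u}, and suppose that $|u|,|g|\le A$. Then $|u(x)-\E Z_n(x)|\le2A\,\PP_x(\rho_n\in D)$ for all $x\in D$.
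\end{lem}

\begin{proof}
The strong Markov property at $T_n\le\sigma_D$ gives
\[
u(x)=\E_xu(\rho_n)+\sum_{i<n}\E_x\int_{T_i}^{T_{i+1}}f(X_t)\,dt.
\]
By scaling, the $i$-th summand equals $\kappa\,\E[r(\rho_i)^\alpha f(\rho_i+r(\rho_i)V_{i+1})]$. Thus $u(x)-\E Z_n(x)=\E_x[(u-g)(\rho_n)]$, and $u=g$ on $D^c$.
\end{proof}

\section{Approximation of solutions using DNNs: the case $\alpha\le\gamma$}\label{Sect:6}

We first treat bounded data that are given exactly by programs.

\begin{prop}\label{prop:upper}
Let $\alpha$, $D$ and $q$ be as in Theorem \ref{Main}(1). Let $F,G\ge1$, and let $f,g:\R^d\to[-F,F]$ be computed by programs with at most $G$ gates. Then for every $\varepsilon\in(0,1)$ there is a program with at most $C(dFG/\varepsilon)^C$ gates whose output is within $\varepsilon$ of $u$ in $L^q(m_D)$.
\end{prop}

\subsection{Proof of Proposition \ref{prop:upper}: existence}
Put $A=3R^\alpha F$, so that $|u|,|g|\le A$, and put $\varepsilon_1=(\varepsilon/(6A))^q$. Let $C_1$ be the constant in Proposition \ref{prop:wos}, and let $n_1=\lceil2C_1(RS)^\alpha/\varepsilon_1\rceil$.

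\medskip\noindent
{\bf Step 1. The radius.}
Choose
\[
\begin{aligned}
n&=n_1,&\lambda&=1+\frac{\log n_1}{\gamma-\alpha}&&\hbox{if }\alpha<\gamma,\\
n&=n_1^2,&\lambda&=n_1&&\hbox{if }\alpha=\gamma.
\end{aligned}
\]
Take $\Phi_{\dist}$ with accuracy $\delta_{\dist}=s_0/4=e^{-2\lambda}/(4S)$, and set $r=(\cR(\Phi_{\dist})-\delta_{\dist})_+$. Then $r_D-s_0/2\le r\le r_D$ on $\R^d$. Proposition \ref{prop:wos} applies and gives $\PP_D(\rho_n\in D)\le\varepsilon_1$. By Lemma \ref{lem:rep},
\[
\|u-\E Z_n\|_{L^q(m_D)}\le2A\,\varepsilon_1^{1/q}=\varepsilon/3.
\]

\medskip\noindent
{\bf Step 2. Monte Carlo.}
Since $r\le R$ and $\kappa\le2$, we have $|Z_n|\le nA$. Let $\overline Z$ be the average of $J$ independent copies of the random function $Z_n$. By \eqref{eq:hoeff} and Fubini's theorem, the choice $J=\lceil(3C_qnA/\varepsilon)^2\rceil$ gives $\E\|\overline Z-\E Z_n\|^q_{L^q(m_D)}\le(\varepsilon/3)^q$. Fix values of all the variables $Y_i,V_i$ for which $\|\overline Z-\E Z_n\|_{L^q(m_D)}\le\varepsilon/3$.

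\medskip\noindent
{\bf Step 3. The program.}
Once these values are fixed, the maps $x\mapsto x+r(x)Y_i$ and $x\mapsto x+r(x)V_i$ are computed exactly by programs with at most $\cP(\Phi_{\dist})+1$ gates. So the only operation in \eqref{eq:est} that has to be approximated is $(s,t)\mapsto s^\alpha t$ on $[0,R]\times[-F,F]$. We use Lemma \ref{lem:ops}(3) with accuracy $\varepsilon/(6n)$. This changes $\overline Z$ by at most $\varepsilon/3$, and the total error is at most $\varepsilon$.

\subsection{Proof of Proposition \ref{prop:upper}: quantification of DNNs}
The program has at most
\[
CJn\big(\cP(\Phi_{\dist})+G+(nA/\varepsilon)^C\big)
\]
gates. The numbers $A,n_1,n,J$ are all bounded by $C(dF/\varepsilon)^C$. If $\alpha<\gamma$, then $\delta_{\dist}^{-1}=4e^2S\,n_1^{2/(\gamma-\alpha)}$, and \eqref{pow} bounds $\cP(\Phi_{\dist})$ in the same way. If $\alpha=\gamma$, then $\log(e/\delta_{\dist})=2n_1+\log(4eS)$, and \eqref{log} does so. This proves the proposition.\qed

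\section{Obstructions to approximation using DNNs: the case $\alpha\ge\gamma$}

\subsection{The domains}
Let $\gamma\le\alpha\le2$. Let $\cC:\{-1,1\}^k\times\{0,1\}^n\to\{0,1\}$, $n\ge0$, be a Boolean circuit with NOT gates and binary AND and OR gates. Put
\[
d=k+4,\qquad\phi(\xi)=\max_w\cC(\xi,w).
\]
Let $M$ be an integer. We assume one of the following:
\begin{enumerate}
\item[(a)] $\alpha>\gamma$ and $M\ge\max\{d,\,3+n+n/\vartheta\}$, where $\vartheta=(\alpha-\gamma)/2\in(0,1)$;
\item[(b)] $\alpha=\gamma$, $n=0$ and $M=d$.
\end{enumerate}
Define
\[
h=2^{-M},\qquad\omega=h^4,\qquad L=\lceil d^{12/\alpha}\rceil,\qquad Q=(-1,1)\times(-L,L)^{d-1}.
\]
We write points as $x=(x_1,z)$, with $z=(x_2,x_3,x_4,y)$ and $y\in\R^k$.

\medskip

If $\gamma=1$, let $K=\{0\}$ and let $\mu_K$ be the Dirac mass at $0$. If $\gamma<1$, put $\beta=2^{-1/(1-\gamma)}<1/2$. In this case let $K\subset[-1/2,1/2]$ be the Cantor set generated by the maps $s\mapsto\beta s\pm(1-\beta)/2$, and let $\mu_K$ give mass $2^{-j}$ to each of its $2^j$ basic intervals of length $\beta^j$. In both cases
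\begin{equation}\label{eq:K}
|\{\dist(\cdot,K)\le t\}|\le Ct^\gamma\quad(0<t\le1),\qquad\mu_K([s-t,s+t])\le Ct^{1-\gamma}\quad(t>0).
\end{equation}

In the variable $z$ we define the \emph{wires} $\Lambda=h\Z^3\times\R^k$. For $j\in\Z$ and $\xi\in\{-1,1\}^k$ we define the \emph{plate}
\[
P_{j,\xi}=I_j\times\R^2\times O_\xi,\qquad I_j=[(8j+2)h,(8j+6)h],\qquad O_\xi=\{y:\xi_iy_i\ge1\hbox{ for all }i\}.
\]
Let $w(j)\in\{0,1\}^n$ be the string of binary digits of $j\bmod2^n$. Finally, put
\[
E=\Lambda\cup\bigcup_{\cC(\xi,w(j))=1}P_{j,\xi},\qquad D=\{x\in Q:\dist(x,K\times E)>\omega\}.
\]
For $f\equiv1$ and $g\equiv0$ the solution is $u(x)=\E_x\sigma_D$.

\begin{prop}\label{prop:lower}
There are $c_0,C,d_0>0$, depending only on $\alpha,\gamma$, such that the following holds for $d\ge d_0$. Put $\Theta=c_0$ in case (a) and $\Theta=c_0/d$ in case (b).
\begin{enumerate}
\item Geometry: $D$ satisfies \eqref{HD0} with $R,S\le Cd^C$. It has an exterior ball of radius $\omega$ at every boundary point, and it is connected if $\gamma=1$.
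\item Distance: For $\delta\in(0,1)$, the function $r_D$ is approximated within $\delta$ on $\R^d$ by a program with at most
\[
C\big(|\cC|+(n+1)M+d\log(d/\delta)\big)
\]
gates. If $\delta\ge2h$, then $Cd\log(e/\delta)$ gates suffice.
\item Decoding: If $\|u-\cR(\Psi)\|_{L^1(m_D)}\le\epsilon$, then some program $F$ with at most $Cd^3\cP(\Psi)$ gates satisfies $\one_{\{F>0\}}=\phi$ on all but a fraction $8\epsilon/\Theta$ of $\{-1,1\}^k$.
\end{enumerate}
\end{prop}

\subsection{Proof of Proposition \ref{prop:lower}: geometry}\mbox{}

\medskip\noindent
{\bf Step 1.}
Let $Q^+=(-1-\omega,1+\omega)\times(-L-\omega,L+\omega)^{d-1}$ and $U=Q^+\setminus(K\times E)$. Then $D=\{r_U>\omega\}$, and hence
\begin{equation}\label{eq:rD}
r_D=(r_U-\omega)_+=\min\Big\{r_Q,\ \Big(\sqrt{\dist(x_1,K)^2+\dist(z,E)^2}-\omega\Big)_+\Big\}.
\end{equation}
If $x\in\partial D$ and $x^*$ is a nearest point of $U^c$, then $B(x^*,\omega)$ is an exterior ball at $x$.

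Suppose that $\gamma=1$. Increasing $|x_1|$ joins any point of $D$, within $D$, to one of the two boxes $\{x\in Q:\pm x_1>\omega\}$. These boxes are joined along the segment $z=(h/2,0,\dots,0)$, on which $\dist(z,E)=h/2>\omega$. So $D$ is connected.

\medskip\noindent
{\bf Step 2.}
We have $|Q^+|\le(1+\omega)^d|Q|\le e|Q|$. If $0<r_U(x)\le t$, then either $x_1$ is within $t$ of $K\cup\{\pm(1+\omega)\}$, or another coordinate is within $t$ of $\pm(L+\omega)$. Since $L\ge d$, \eqref{eq:K} gives $\mathcal V(t)=|\{0<r_U\le t\}|\le Ct^\gamma|Q|$ for all $t>0$. By \eqref{eq:rD} and Lemma \ref{lem:kneser},
\[
|\{0<r_D<t\}|\le\mathcal V(\omega+t)-\mathcal V(\omega)\le\frac{d\,t}{\omega+t}\,\mathcal V(\omega+t)\le Cd\,t^\gamma|Q|.
\]
Also $|D|\ge|Q|/4$, because $D$ contains $\{x\in Q:|x_1|>3/4\}$. Thus \eqref{HD0} holds with $R=L\sqrt d$ and $S=Cd^{1/\gamma}$. This proves (1).

\subsection{Proof of Proposition \ref{prop:lower}: quantification of DNNs}
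The function $r_Q$ is computed exactly with $Cd$ gates, and it vanishes outside $Q$. By \eqref{eq:rD} it is therefore enough to approximate the square root on $Q$.

\medskip\noindent
{\bf Step 3. Coarse accuracy.}
If $\gamma=1$, then $\dist(x_1,K)=|x_1|$. If $\gamma<1$, then
\[
\dist(s,\beta^jK)=\dist\big(|s|-\beta^j(1-\beta)/2,\ \beta^{j+1}K\big),\qquad\big|\dist(s,\beta^jK)-|s|\big|\le\beta^j.
\]
So $\dist(x_1,K)$ is computed within $\delta$ with $C\log(e/\delta)$ gates. Next, $\dist(z,E)\le\dist(z,\Lambda)<h$ and $\omega\le h$. Hence $r_D$ differs from $\min\{r_Q,\dist(x_1,K)\}$ by at most $h$. This proves the claim in (2) for $\delta\ge2h$.

\medskip\noindent
{\bf Step 4. Fine accuracy.}
Let $P^*$ be the union of all the plates, accepted or not. Then $\dist(z,P^*)\le\sqrt d$ is the Euclidean norm of
\[
\big((2h-\dist(x_2,8h\Z))_+,\ (1-|y_1|)_+,\dots,(1-|y_k|)_+\big),
\]
and $\dist(z,\Lambda)$ is the norm of $(\dist(x_i,h\Z))_{i=2,3,4}$.

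Suppose that $\dist(z,P_{j,\xi})<h$. Then the label $(\xi,w(j))$ can be read from $z$. Indeed, $(1+\xi_i)/2$ is $2y_i$ clipped to $[0,1]$. Moreover $t=x_2/(8h)$ lies in $(j+\frac18,j+\frac78)$. So for $0\le i<n$, the digit of weight $2^i$ in $w(j)$ is
\[
8\big(\dist(t-2^{i-1},2^{i+1}\Z)-2^{i-1}\big)\quad\hbox{clipped to }[0,1].
\]
For arbitrary $z$, feed these clipped values to $\cC$, with AND, OR and NOT read as $\min$, $\max$ and $1-\cdot\,$. We obtain a function $\chi(z)\in[0,1]$ that equals $\cC(\xi,w(j))$ whenever $\dist(z,P_{j,\xi})<h$. We claim that
\begin{equation}\label{eq:distE}
\dist(z,E)=\min\big\{\dist(z,\Lambda),\ \dist(z,P^*)+1-\chi(z)\big\}.
\end{equation}
If $\dist(z,P^*)\ge h$, both sides equal $\dist(z,\Lambda)$. Otherwise $z$ is within $h$ of one plate and farther than $3h$ from all the others. If that plate is accepted, then $\chi(z)=1$ and \eqref{eq:distE} holds. If it is not, then $\chi(z)=0$ and both sides again equal $\dist(z,\Lambda)$.

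On $Q$, each of the $n+4$ sawtooth functions above costs $C\log(2L/h)\le CM$ gates, by Lemma \ref{lem:ops}(1). We compute $\dist(x_1,K)$ within $c\delta$, and the three Euclidean norms with relative error $c\delta/d$, by Lemma \ref{lem:ops}(2). All the other operations are exact. This proves (2).

\subsection{Proof of Proposition \ref{prop:lower}: the mean exit time}
Let $\Pi=(-1,1)\times\R^{d-1}$. By (X3) in dimension one,
\[
v(x):=\E_x\sigma_\Pi=\frac{(1-x_1^2)_+^{\alpha/2}}{\Gamma(1+\alpha)}.
\]
Thus $0\le u\le v\le2$, and $v\ge1/5$ where $|x_1|\le3/4$. Let $Q_\xi=\{x\in Q:\xi_iy_i>0\hbox{ for all }i\}$, and abbreviate $\PP_{Q_\xi}$ to $\PP_\xi$. We estimate
\[
A_\xi=\int(v-u)\,dm_{Q_\xi}=\E_\xi[\sigma_\Pi-\sigma_D].
\]
Under $\PP_\xi$ the vector $(X_0^2,X_0^3,X_0^4)$ is uniform modulo $\Z^3$. It is independent of $X_0^1$ and of the increments of $X$, which determine $\sigma_\Pi$. We refer to this as \emph{periodic averaging}.

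\medskip\noindent
{\bf Step 5. The process stays in its orthant.}
Let $\mathcal B$ be the event that $X_t\notin Q\cap\{y\in O_\xi\}$ for some $t<\sigma_\Pi$. On $\mathcal B$, one of the following occurs:
\begin{itemize}
\item $\sigma_\Pi>L^{\alpha/4}$;
\item some $X^i_0$ with $i\ge2$ is within $1+\sqrt L$ of $\{0,\pm L\}$;
\item some coordinate moves by at least $\sqrt L$ before time $L^{\alpha/4}$.
\end{itemize}
Markov's inequality and (X1) give
\begin{equation}\label{eq:B}
\PP_\xi(\mathcal B)\le CdL^{-\alpha/4}\le Cd^{-2}.
\end{equation}

\medskip\noindent
{\bf Step 6. The wires are not seen.}
Let $\mathcal N_s=\{x:\dist(z,\Lambda)\le s\}$, and let $T'$ be the first entrance time of $X$ in $\mathcal N_\omega\cap\{|x_1|\le3/4\}$. After $T'$, the first four coordinates take mean time $\kappa_{4,\alpha}\omega^\alpha$ to move a distance $\omega$. During this time $X$ stays in $\Pi\cap\mathcal N_{2\omega}$. By periodic averaging,
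\[
\kappa_{4,\alpha}\,\omega^\alpha\,\PP_\xi(T'<\sigma_\Pi)\le\E_\xi\int_0^{\sigma_\Pi}\one_{\mathcal N_{2\omega}}(X_t)\,dt\le2(4\omega/h)^3.
\]
Hence $\PP_\xi(T'<\sigma_\Pi)\le C\omega h^{-3}=Ch$.

Suppose that $\phi(\xi)=0$. Then no plate with label $\xi$ is accepted, and the sets $O_{\xi'}$ with $\xi'\ne\xi$ are at distance at least $2$ from $O_\xi$. So, outside $\mathcal B$, the inequality $\sigma_D<\sigma_\Pi$ forces $T'<\sigma_\Pi$. By the strong Markov property,
\begin{equation}\label{eq:no}
\phi(\xi)=0\quad\Longrightarrow\quad A_\xi\le2\,\PP_\xi(\sigma_D<\sigma_\Pi)\le Cd^{-2}.
\end{equation}

\medskip\noindent
{\bf Step 7. One witness is enough.}
Suppose that $\cC(\xi,w)=1$. The set $I=\bigcup_{w(j)=w}I_j$ has period $\ell=2^{n+3}h$, and $1/\ell$ is an integer. Let $T$ be the first entrance time of $X$ in the closed set
\[
W=\{x:\dist(x_1,K)\le\omega,\ x_2\in I\}.
\]
On $\{T<\sigma_\Pi\}\setminus\mathcal B$ we have $X_T\notin D$, and so $\sigma_D\le T$. Therefore
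\begin{equation}\label{eq:yes}
A_\xi\ge\E_\xi[v(X_T);\,\sigma_D\le T<\sigma_\Pi]\ge\tfrac15\big(\PP_\xi(T<\sigma_\Pi)-\PP_\xi(\mathcal B)\big).
\end{equation}
To bound the hitting probability from below, put
\[
\psi(s)=\frac{\mu_K([s-\omega,s+\omega])}{2\omega},\qquad\zeta=2^{n+1}\one_I,\qquad\mathcal G(x)=\E_x\int_0^{\sigma_\Pi}\psi(X^1_t)\zeta(X^2_t)\,dt.
\]
Here $\psi$ is a probability density supported in $[-3/4,3/4]$, and $\zeta$ has mean $1$ over a period. Periodic averaging and (X4) in dimension one give
\[
\int\mathcal G\,dm_{Q_\xi}=\frac12\int_{-1}^1\psi(s)\,v(s,0,\dots,0)\,ds\ge\frac1{10}.
\]
The function $\psi(x_1)\zeta(x_2)$ is bounded and vanishes off $W$. So $\mathcal G$ is bounded, and $\mathcal G(x)\le\PP_x(T<\sigma_\Pi)\|\mathcal G\|_\infty$. It follows that
\begin{equation}\label{eq:hit}
\PP_\xi(T<\sigma_\Pi)\ge\frac1{10\,\|\mathcal G\|_\infty}.
\end{equation}

\medskip\noindent
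{\bf Step 8. The potential of the plates.}
Regard $\theta(x_1,x_2)=\psi(x_1)\zeta(x_2)$ as a function on the plane, and let $p_t$ now denote the planar density. Since $\PP_x(\sigma_\Pi>4)\le1/2$, the Markov property at time $4$ gives
\[
\|\mathcal G\|_\infty\le2\int_0^4\|p_t*\theta\|_\infty\,dt.
\]
As $p_t$ is radially decreasing,
\[
p_t*\theta(x)=\int_0^\infty\Big(\int_{B(x,s)}\theta\Big)\,(-dp_t(s)),\qquad\int_0^\infty s^{2-e_0}\,(-dp_t(s))\le Ct^{-e_0/\alpha}\quad(0\le e_0\le2).
\]
The last bound follows by scaling, since $\int(1+s^2)(-dp_1(s))=p_1(0)+1/\pi$. By \eqref{eq:K}, $\psi\le C\omega^{-\gamma}$, and $\psi$ has integral at most $Cs^{1-\gamma}$ over any interval of length $2s$.

In case (a) we have $\ell^\vartheta2^n\le1$. The integral of $\zeta$ over an interval of length $2s$ is then at most
\[
\min\{2s+\ell,\ 2^{n+2}s\}\le2s+\ell^\vartheta(2^{n+2}s)^{1-\vartheta}\le2s+4s^{1-\vartheta}.
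\]
Hence $\int_{B(x,s)}\theta\le C(s^{2-\gamma}+s^{2-\gamma-\vartheta})$, and $\|p_t*\theta\|_\infty\le C(t^{-\gamma/\alpha}+t^{-(\gamma+\vartheta)/\alpha})$. Because $\gamma+\vartheta<\alpha$, we obtain $\|\mathcal G\|_\infty\le C$.

In case (b) we have $\zeta\le2$. Hence $\int_{B(x,s)}\theta\le Cs^{2-\alpha}$, and $\|p_t*\theta\|_\infty\le C\min\{t^{-1},\omega^{-\alpha}\}$. We obtain $\|\mathcal G\|_\infty\le C\log(1/\omega)\le Cd$.

Combine these bounds with \eqref{eq:B}--\eqref{eq:hit}. Choosing first $c_0$ small and then $d_0$ large, we get
\begin{equation}\label{eq:gap}
A_\xi\ge\Theta\quad\hbox{if }\phi(\xi)=1,\qquad A_\xi\le\Theta/4\quad\hbox{if }\phi(\xi)=0.
\end{equation}

\medskip\noindent
{\bf Step 9. Decoding.}
Let $\widetilde u$ be $\cR(\Psi)$ clipped to $[0,2]$, which does not increase the error. The average over $\xi$ of $\int_D|u-\widetilde u|\,dm_{Q_\xi}$ is at most $\epsilon$. So this integral is at most $\Theta/8$ for all but a fraction $8\epsilon/\Theta$ of the $\xi$. We call these $\xi$ good. By \eqref{eq:K}, $m_{Q_\xi}(D^c)\le C\omega^\gamma\le\Theta/32$ when $d_0$ is large. Hence $\int|u-\widetilde u|\,dm_{Q_\xi}\le3\Theta/16$ for good $\xi$.

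For $x\in Q_{(1,\dots,1)}$, let $x[\xi]\in Q_\xi$ be obtained by multiplying each $y_i$ by $\xi_i$. This point is an affine function of $\xi$. By \eqref{eq:hoeff} and a union bound, there are $J\le Cd\,\Theta^{-2}\le Cd^3$ points $x^{(1)},\dots,x^{(J)}$ such that
\[
\Big|\frac1J\sum_{l=1}^J\widetilde u(x^{(l)}[\xi])-\int\widetilde u\,dm_{Q_\xi}\Big|\le\frac\Theta{16}\qquad\hbox{for all }\xi.
\]
The number $\bar v=\int v\,dm_{Q_\xi}$ does not depend on $\xi$. Define
\[
F(\xi)=\bar v-\frac1J\sum_{l=1}^J\widetilde u(x^{(l)}[\xi])-\frac{5\Theta}8.
\]
This is a program with at most $J(\cP(\Psi)+2)$ gates. For good $\xi$ it is within $\Theta/4$ of $A_\xi-5\Theta/8$. By \eqref{eq:gap}, it is then positive exactly when $\phi(\xi)=1$. This proves (3), and the proposition.\qed

\section{Proof of the Main Results}

\noindent
{\bf Step 1. Theorem \ref{Main}(1).}
Let $F_0=Bd^b$ and $p'=(p+\alpha)/2$. For $\delta\in(0,1)$ put $t=(F_0/\delta)^{1/(p'-p)}$ and $F=F_0t^p$. Take $\Phi_f,\Phi_g$ with accuracy $\delta$, and let $\widetilde f,\widetilde g$ be their realizations clipped to $[-F,F]$. Then $|f-\widetilde f|\le\delta$ on $D$. On $D^c$,
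\[
|g(y)-\widetilde g(y)|\le\delta(1+|y|)^p+F_0(1+|y|)^p\one_{\{1+|y|>t\}}\le2\delta(1+|y|)^{p'}.
\]
Let $\widetilde u$ be the solution with data $\widetilde f,\widetilde g$. By (X3) and Lemma \ref{lem:basic}(3), $\sup_D|u-\widetilde u|\le CR^\alpha\delta$. This is at most $\epsilon/2$ for $\delta=c\,\epsilon R^{-\alpha}$. For this $\delta$, both $F$ and the number of gates of $\widetilde f,\widetilde g$ are at most $C(d/\epsilon)^C$. Apply Proposition \ref{prop:upper} to $\widetilde u$ with $\varepsilon=\epsilon/2$, and then Lemma \ref{lem:prog}.

\medskip\noindent
{\bf Step 2. Theorem \ref{Main}(2) and (3).}
Let $k=d-4$, and let $\phi$ be given by Lemma \ref{lem:count}. Its disjunctive normal form is a circuit $\cC$ with $n=0$ and $|\cC|\le Cd2^d$. Apply Proposition \ref{prop:lower} with $M=2^d$ if $\alpha>\gamma$, and with $M=d$ if $\alpha=\gamma$. Part (1) gives \eqref{HD0}.

We check the size of the distance networks. For $\delta\ge2h$, $Cd\log(e/\delta)$ gates suffice. Let now $\delta<2h$. If $\alpha>\gamma$, then $2^d\le C\log(e/\delta)$, so $Cd^2\log(e/\delta)$ gates suffice. If $\alpha=\gamma$, then $2^d\le2/\delta$, so $Cd^2/\delta$ gates suffice. By Lemma \ref{lem:prog}, \eqref{log} holds in the first case and \eqref{pow} in the second, with $a=3$.

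Suppose that $\|u-\cR(\Psi)\|_{L^1(m_D)}\le\Theta/32$. By part (3), the sign of a program with at most $Cd^3\cP(\Psi)$ gates agrees with $\phi$ on at least three quarters of the inputs. Lemma \ref{lem:count} forces $Cd^3\cP(\Psi)>c2^{(d-4)/3}$. Hence $\cP(\Psi)\ge2^{d/4}$ for large $d$.

\medskip\noindent
{\bf Step 3. Theorem \ref{thm:NP}.}
Apply Proposition \ref{prop:lower} to the given circuit, with the least $M$ allowed by (a). Then $M\le Cm$, so $\omega\ge2^{-Cm}$, and the distance programs have at most $Cm^2\log(e/\delta)$ gates. Since $\Theta=c_0$, both assertions follow from the proposition and Lemma \ref{lem:prog}.\qed

\end{document}
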